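# INFINITE ENTROPY AND FOURIER MOMENT PROBLEMS IN SEVERAL VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on the $d$-dimensional torus can be estimated by minimizing $\int\phi(z)$ over the densities $z$ that share its Fourier coefficients in a large dilate of a symmetric convex body. When $\phi$ is finite, continuous, strictly convex, and superlinear on $[0,\infty)$, the objective is strongly rotund, and the estimates are known to converge in $L_1$ for every density at which the objective is finite. For such $\phi$ and $d\ge2$, it is shown that the estimates converge for *every* density if and only if $\phi'(e^u)-\phi'(u)$ is bounded for $u\ge1$. Entropies with this property exist, but grow no faster than $u\log^*u$. For all the others, including the Boltzmann–Shannon entropy, the error for a generic density has the largest possible upper limit. A converse to the classical Boltzmann–Shannon convergence theorem is also proved: for $d\ge2$, a density that vanishes on a set of positive measure has finite entropy if and only if the estimates converge for all of its rearrangements.

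**Key words.** maximum entropy method, strongly rotund, trigonometric moment problem, norm convergence, rearrangement

**AMS subject classifications.** primary 42A70, 90C25; secondary 42B05, 46E30, 94A17

## 1. Introduction

Let $x$ be an unknown density on the $d$-dimensional torus $S$, by which we mean any nonzero, nonnegative element of $L_1(S)$. Fix a compact convex set $\Omega=-\Omega$ in $\mathbb R^d$ with nonempty interior, such as a ball or a cube. The *best entropy estimate* $E_nx$ is the optimal solution of

$$(M_n)\qquad \inf\Big\{I_\phi(z):=\int_S\phi(z)\ \Big|\ 0\le z\in L_1(S),\ \hat z(w)=\hat x(w)\text{ for all }w\in n\Omega\cap\mathbb Z^d\Big\}.$$

Here $\phi$ is an *entropy*: a continuous, strictly convex function $[0,\infty)\to\mathbb R$ with $\phi(u)/u\to\infty$ as $u\to\infty$. Which entropies guarantee that $\|E_nx-x\|_1\to0$, whatever $x$ may be?

Convergence is well understood when $I_\phi(x)<\infty$. For the Boltzmann–Shannon entropy $\phi(u)=u\log u$ it was proved by Borwein and Lewis [7], and rates for smooth densities are given in [4]. In [8] Borwein and Lewis showed that $I_\phi$ is *strongly rotund* for every entropy. This means that it is strictly convex, has weakly compact level sets, and has the Kadec property: weak convergence together with convergence of its finite values implies norm convergence. It follows that $E_nx\to x$ whenever $I_\phi(x)<\infty$ [8, Theorems 2.9 and 3.8]. See also [15], [16], and the vector-valued theory in [9].

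The question above is raised, for general moment problems, in §4 of [8]. It is shown there that strong rotundity alone cannot answer it, because a strongly rotund function cannot be finite on the whole positive cone of $L_1(S)$. This leaves open what the estimates do when $I_\phi(x)=\infty$. They still exist, but their entropies tend to infinity, so both the compactness argument and the Kadec property become unavailable.

We answer the question for the problems $(M_n)$ in every dimension $d\ge2$. Theorem 5.6 states that $E_nx\to x$ for all densities if and only if

$$\sup_{u\ge1}\,\big(\phi'(e^u)-\phi'(u)\big)<\infty,\tag{1.1}$$

where $\phi'$ is the right derivative. Entropies satisfying (1.1) exist. They obey $\phi'(u)=O(\log^*u)$, where $\log^*u$ counts the logarithms needed to bring $u$ below $1$. When $d\ge2$ and (1.1) fails, a generic density, in the sense of Baire category, satisfies

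$$\limsup_{n\to\infty}\|E_nx-x\|_1=2\|x\|_1.\tag{1.2}$$

Along a subsequence, then, the estimates become asymptotically disjoint from the density being estimated.

In particular, the usual maximum entropy method can fail in two dimensions. Theorem 6.2 locates the failure exactly. If $d\ge2$ and $y$ vanishes on a set of positive measure, then the Boltzmann–Shannon estimates converge for every rearrangement of $y$ if and only if $\int y\log y<\infty$. Thus for these problems the class $L\log L$ in [7] cannot be replaced by any larger Orlicz class.

Divergence of the linear partial sums over convex frequency sets has been studied extensively (see [12] and its references). Such results do not transfer to $E_n$, which is nonlinear, positive, and preserves the $L_1$ norm.

After the preliminaries in §2, we prove in §3 that (1.1) is sufficient in every dimension. We test the constraints against a truncation of the Lagrange multiplier, in the spirit of the truncation methods of [1] and [5]. The difficulty is that the truncation must remain a trigonometric polynomial of the same degree. In §4 we show that the failure of (1.1) produces certain two-dimensional building blocks. In §5 we assemble them by substituting rapidly oscillating variables, a device familiar from homogenization [2]. The last section treats the Boltzmann–Shannon entropy.

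## 2. Best entropy estimates

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $S=\mathbb T^d$. Integrals over tori are taken with respect to Haar probability measure, and $|Y|$ is the measure of a set $Y$. The real trigonometric polynomials with frequencies in $n\Omega$ form the space $\mathcal T_n$. The letter $C$ denotes a positive constant that may change from line to line. We use Bernstein's inequality, the Fejér–Riesz factorization, and the Fejér and Jackson kernels without further comment (see [10] and [17]).

Extend the entropy $\phi$ by $+\infty$ on the negative axis. Its conjugate $\phi^*$ is finite and differentiable on $\mathbb R$, is bounded below by $-\phi(0)$, and satisfies $\phi^*(v)/v\to\infty$ as $v\to+\infty$. Hence $\psi:=(\phi^*)'$ is continuous, nonnegative, nondecreasing, and unbounded. For $u>0$,

$$\psi(\phi'(u))=u,\qquad\text{and}\qquad \psi(v)\le u\iff v\le\phi'(u).\tag{2.1}$$

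The lower bound on $\phi^*$ and the monotonicity of $\psi$ also give

$$\int_{-\infty}^0\psi(v)\,dv<\infty,\qquad\lim_{v\to-\infty}|v|\psi(v)=0.\tag{2.2}$$

The next two lemmas are standard duality (cf. [6]).

**LEMMA 2.3.** *Suppose $V$ is a finite-dimensional space of real trigonometric polynomials on a torus, $B$ is a continuous real function there, and $\ell$ is a linear functional on $V$ with $\ell(q)>0$ whenever $0\le q\ne0$. Then some $p\in V$ satisfies $\int q\,\psi(p-B)=\ell(q)$ for all $q\in V$.*

*Proof.* The function $J(p):=\int\phi^*(p-B)-\ell(p)$ is convex and differentiable. For $q\ne0$ we have $J(\lambda q)\to\infty$ as $\lambda\to\infty$. If $q$ is positive somewhere, this follows from the superlinear growth of $\phi^*$, and otherwise it follows from $\ell(q)<0$. So $J$ has compact level sets, and any minimizer is as required. □

**LEMMA 2.4.** *For each density $x$, the problem $(M_n)$ has a unique optimal solution $E_nx$. It is the only feasible function of the form $\psi(p)$ with $p\in\mathcal T_n$. If the Fourier coefficients in $n\Omega$ of densities $z_j$ converge to those of $x$, then $E_nz_j\to E_nx$ uniformly.*

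*Proof.* A feasible $\psi(p)$ exists by Lemma 2.3. Since $p\in\partial\phi(\psi(p))$ pointwise, every feasible $z$ satisfies

$$I_\phi(z)\ge I_\phi(\psi(p))+\int p\,(z-\psi(p))=I_\phi(\psi(p)).$$

Strict convexity gives uniqueness.

The function $J$ associated with $x$ satisfies $J(p)\ge\|p\|_\infty/C-C$, and those associated with the $z_j$ differ from it by linear functionals tending to zero. Their minimizers are therefore bounded. Each cluster point $p$ gives a function $\psi(p)$ feasible for $(M_n)$, which must be $E_nx$. □

Since $E_nx$ and $x$ have the same integral,

$$\|E_nx-x\|_1=2\|x\|_1-2\int\min(E_nx,x).\tag{2.5}$$

## 3. Convergence

In this section $d\ge1$, and $|y|$ is the maximum norm of $y\in\mathbb R^d$. The first lemma is a relative of the classical estimates for logarithmic derivatives of polynomials [13].

**LEMMA 3.1.** *Suppose $q\ne0$ is a real trigonometric polynomial on $S$ of degree at most $N$ in each variable. For $r>0$ let $q^\sharp(t):=\max_{|y|\le r}|q(t+y)|$. Then, with $C$ depending only on $d$,*

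$$\int\big(\log(q^\sharp/|q|)\big)^{1/2}\le C(Nr)^{1/2}.$$

*Proof.* First let $d=1$. Reflecting zeros in the unit circle, we can write $|q(t)|=c\prod_{l=1}^{N'}|e^{it}-\zeta_l|$, with $N'\le2N$ and $|\zeta_l|\ge1$. Let $\tilde q$ be the same product with each $\zeta_l$ replaced by $(1+r)\zeta_l$. Then $|q|\le\tilde q$ and

$$\int\log(\tilde q/|q|)=N'\log(1+r)\le2Nr.$$

Put $w_l:=e^{it}/(e^{it}-(1+r)\zeta_l)$. The inequality $\log|1+w|\le\operatorname{Re}w+|w|^2/2$ gives, for $|y|\le r$,

$$\log\frac{\tilde q(t+y)}{\tilde q(t)}\le r\Big|\sum w_l\Big|+\frac{r^2}2\sum|w_l|^2.$$

Here $\int|w_l|^2\le1/(2r)$. The function $N'-\sum w_l$ extends analytically to the disc, with positive real part and with value $N'$ at the origin. The mean value property of its square root gives $\int|N'-\sum w_l|^{1/2}\le(2N')^{1/2}$. These bounds and the subadditivity of the square root prove the case $d=1$.

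In general, fix an integer $k\ge1$ and put $Q_0:=q^{2k}$. Let $Q_j$ be the average of the translates of $Q_{j-1}$ by $[-r,r]$ in the $j$th variable. Each $Q_j$ is a nonzero, nonnegative trigonometric polynomial of degree at most $2kN$ in each variable. Applying the first case on coordinate lines gives

$$\int\big(\log^+(Q_j/Q_{j-1})\big)^{1/2}\le C(2kNr)^{1/2}.$$

Sum over $j$ and divide by $(2k)^{1/2}$. Since $Q_d^{1/2k}\to q^\sharp$ as $k\to\infty$, Fatou's lemma completes the proof. □

Now fix a density $x$ and write $E_nx=\psi(p)$, with $p=p_n\in\mathcal T_n$. Constants may depend on $\phi$, $\Omega$, and $x$, but not on $n$. The least $n$-Lipschitz majorant of $p$ is

$$H(t):=\max_{y\in\mathbb R^d}\big(p(t+y)-n|y|\big).$$

**LEMMA 3.2.** *Suppose* (1.1) *holds. There are constants $c>0$ and $V_0$ such that, for all $n$ and all $V\ge V_0$, the set $Y_V:=\{H\ge V,\ |p|\le4V\}$ satisfies $|Y_V|\le\psi(V-c)^{-2}$.*

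*Proof.* Let $c_1$ be three times the supremum in (1.1). For large $v$ we have $\phi'(\psi(v)-1)<v$. Three applications of (1.1), followed by (2.1), give

$$\psi(v+c_1)\ge\exp\exp\exp(\psi(v)-1)\ge\exp\exp\psi(v).\tag{3.3}$$

In particular, $\psi(v)\ge e^v$ for large $v$.

Let $t\in Y_V$. There are an integer $j\ge1$ and a vector $y$ with $n|y|\le j$ and $p(t+y)\ge V+j-1$. Put $h_j:=\psi(V+j-2)$, $r:=2j/n$, and $Q:=t+[-r,r]^d$. For $V$ large, one of the following holds:

(a) the mean of $\psi(p)$ over $Q$ is at least $h_j^{1/2}$;

(b) $|\partial_lp(t)|\ge nh_j^{1/(8d)}$ for some $l$;

(c) $(\partial_lp)^\sharp(t)>h_j^{1/(8d)}|\partial_lp(t)|$ for some $l$.

Indeed, if (b) and (c) fail, all first derivatives of $p$ are bounded on $Q$ by $nh_j^{1/(4d)}$. Then $\psi(p)\ge h_j$ on the cube with center $t+y$ and half-side $(dnh_j^{1/(4d)})^{-1}$, which lies in $Q$. The mean in (a) is thus at least $h_j^{3/4}(2dj)^{-d}\ge h_j^{1/2}$.

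For fixed $j$, Chebyshev's inequality shows that (a) holds on a set of measure at most $Ch_j^{-1/2}$. Each coordinate circle splits into at most $Cn$ arcs on which $p$ is monotone, so $\int_{\{|p|\le4V\}}|\partial_lp|\le CnV$. Hence (b) holds on a part of $Y_V$ of measure at most $CVh_j^{-1/(8d)}$. By Lemma 3.1, (c) holds on a set of measure at most $C(j/\log h_j)^{1/2}$.

Put $c:=c_1+1$. For large $V$, (3.3) gives $(\log h_j)^{-1/2}\le\psi(V+j-1-c)^{-3}$. Therefore

$$|Y_V|\le C\sum_{j\ge1}\frac{V+j}{(\log h_j)^{1/2}}\le\frac C{\psi(V-c)^2}\sum_{j\ge1}(V+j)e^{-(V+j-1-c)},$$

and the last sum tends to zero as $V\to\infty$. □

In the rest of this section, $o(\cdot)$ refers to $K\to\infty$ and is uniform in $n$.

**LEMMA 3.4.** *If* (1.1) *holds, then*

$$\int_{\{H\ge K\}}(1+H-p)\psi(p)\le(c+2)\int_{\{p\ge K-c-1\}}\psi(p)+o(1).$$

*Proof.* The points where $p\ge H-c-1$ contribute at most the first term on the right. Where $p<-2H$ the integrand is at most $2|p|\psi(p)$, which is $o(1)$ by (2.2). Any remaining point lies in $Y_V$ for $V=\lfloor H\rfloor$, and the integrand there is at most $7V\psi(V-c)$. By Lemma 3.2, these points contribute at most $\sum_{V\ge K-1}7V/\psi(V-c)=o(1)$. □

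**THEOREM 3.5.** *If the entropy $\phi$ satisfies* (1.1), *then $\|E_nx-x\|_1\to0$ for every density $x$, in every dimension $d\ge1$.*

*Proof.* A product of Jackson kernels gives $J_n\in\mathcal T_n$ with $J_n\ge0$, $\int J_n=1$, and $\int|y|^2J_n(y)\le Cn^{-2}$, where $y\in[-\pi,\pi]^d$. Put

$$b:=(H-2K)_+,\qquad\Delta:=b*J_n-b.$$

Since $b$ is $n$-Lipschitz, $|\Delta|\le C$. If $H(t)<K$, then $b(t)=0$ and $b(t-y)\le(n|y|-K)_+\le n^2|y|^2/K$, so $|\Delta(t)|\le C/K$.

Let $T$ denote truncation to $[-2K,2K]$. Then

$$Tp=(p-b*J_n)+\Delta+D,\qquad D:=(-2K-p)_++b-(p-2K)_+.$$

Notice that $0\le b-(p-2K)_+\le(H-p)1_{\{H\ge K\}}$. Because $p-b*J_n\in\mathcal T_n$, the constraints give

$$\int Tp\,(\psi(p)-x)\le\int(|\Delta|+D)\psi(p)+\int(|\Delta|-D)x.$$

By (2.2), the first integral on the right is at most $C\int_{\{H\ge K\}}(1+H-p)\psi(p)+o(1)$. In the second, the set $\{H<K\}$ contributes at most $C/K$, and the integrand is nonpositive on $\{p<-4K\}$ for large $K$. The remaining points lie in $Y_K\cup\{p>4K\}$. This set has measure $o(1)$, so the integral of $x$ over it is $o(1)$. Lemma 3.4 now yields

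$$\int Tp\,(\psi(p)-x)\le C\int_{\{p\ge K-c-1\}}\psi(p)+o(1).\tag{3.6}$$

We use (3.6) twice. Its right side is bounded, and so is $|v|\psi(v)$ for $v\le0$. Hence

$$2K\int_{\{p\ge2K\}}\psi(p)\le C+\int_0^{2K}\Big(\int_{\{p>v\}}x\Big)dv=o(K),$$

because $|\{p>v\}|\le\|x\|_1/\psi(v)$. Thus the sequence $(E_nx)$ is uniformly integrable. By the Dunford–Pettis criterion and the constraints, it converges weakly to $x$. It also follows that the right side of (3.6) is $o(1)$.

Put $v:=\phi'(x)$ where $x>0$ and $v:=-\infty$ elsewhere, so that $\psi(v)=x$. The functions

$$G_{K,n}:=(Tp_n-Tv)(\psi(p_n)-\psi(v))$$

are nonnegative and nondecreasing in $K$. By (3.6) and weak convergence, $\limsup_n\int G_{K,n}$ tends to zero as $K\to\infty$. It is therefore zero for every $K$.

Every subsequence thus has a further subsequence along which, almost everywhere, $G_{K,n}\to0$ for all integers $K$. At such a point $\psi(p_n)\to x$. For if $|\psi(p_n)-\psi(v)|$ stayed away from zero along a subsequence, then so would $|Tp_n-Tv|$ for some large $K$, by the continuity of $\psi$ on $[-\infty,\infty)$. Vitali's convergence theorem completes the proof. □

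*Example.* Let $\phi(u)=u\log u$ on $[0,e]$, and continue $\phi$ by the rule $\phi'(u)=1+\phi'(\log u)$ for $u\ge e$. The derivative is continuous, strictly increasing, and unbounded, so $\phi$ is an entropy. The difference in (1.1) is identically $1$. This strongly rotund objective therefore recovers every density, including those outside its domain.

## 4. Cells

A *cell of order* $m\ge1$ is a function on $\mathbb T^2$ of the form

$$P(\theta,\tau)=a(\theta)-A(\theta)(1-\cos\tau),\qquad\psi(P)\not\equiv0,$$

where $a$ and $A\ge0$ are real trigonometric polynomials of degrees at most $m$ and $m/2$, respectively. Its *marginal* is $M(\theta):=\Psi(a(\theta),A(\theta))$, where

$$\Psi(v,s):=\int_{\mathbb T}\psi(v-s(1-\cos\tau))\,d\tau.$$

Its *mass* is $\int M$, its *slack* is

$$h:=\min\Big\{\int|R(e^{i\theta})|^2M(\theta)\,d\theta\ \Big|\ R\text{ a monic polynomial of degree }m\Big\},$$

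and its *gain* is $h|\hat a(m)|$.

We record two estimates, valid for all $v$ and all $s\ge0$:

$$\Psi(v,s)\le2\Psi(v,2s),\qquad\Psi(v,s)\ge\frac{\psi(v-1)}{\pi\sqrt{1+s}}.\tag{4.1}$$

The first follows from $1-\cos\tau\ge2(1-\cos(\tau/2))$ for $|\tau|\le\pi$, and the second by integrating over $|\tau|\le(1+s)^{-1/2}$.

The slack measures how far the $(m,0)$ coefficient of $\psi(P)$ can be moved while the lower coefficients are held fixed.

**LEMMA 4.2.** *For each integer $k\ge1$ there is $\kappa>0$, depending only on $k$, with the following property. For any cell $P$, of order $m$ and slack $h$, there are strictly positive continuous functions $Z_\zeta$ on $\mathbb T^2$, depending real-affinely on the complex number $\zeta$ with $|\zeta|\le\kappa h$, such that $D:=Z_\zeta-\psi(P)$ satisfies*

$$\hat D(l,j)=0\quad(|l|<m,\ |j|\le k),\qquad\hat D(m,0)=\zeta.\tag{4.3}$$

*Suppose further that the mass is $1$, and that $\int q\psi(P)\ge\delta\|q\|_\infty$ for some $\delta>0$ and all nonnegative trigonometric polynomials $q$ of degrees at most $m$ in $\theta$ and $k$ in $\tau$. Then we may take $Z_\zeta\le C(m,k)\delta^{-2}$.*

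*Proof.* There is $\kappa_1>0$ such that any nonnegative trigonometric polynomial of degree at most $k$ has mean over $[-r,r]$ at least $\kappa_1$ times its value at $0$, for all $r\in(0,\pi]$. To see this, reduce to $r\le\pi/2$, take $\tan(\tau/2)$ as the variable, rescale, and use the equivalence of norms on algebraic polynomials of degree at most $2k$.

Let $V$ be the space of real trigonometric polynomials of degrees at most $m$ in $\theta$ and $k$ in $\tau$, and let $0\le q\in V$. Write $q(\theta,0)=|R(e^{i\theta})|^2$, with $R(z)=R_0+\dots+R_mz^m$. The function $\psi(P(\theta,\cdot))$ is even and nonincreasing on $[0,\pi]$, so it is a mixture of indicators of symmetric intervals. Hence

$$\int q\psi(P)\ge\kappa_1\int|R|^2M\ge\kappa_1h\max(|R_0|,|R_m|)^2,$$

where the bound involving $R_0$ comes from reversing and conjugating the coefficients of $R$. The $m$th Fourier coefficient of $q(\cdot,0)$ is $R_m\overline{R_0}$. So for $|\zeta|\le\rho:=\kappa_1h/4$, the functional

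$$\ell(q):=\int q\psi(P)+\int q(\theta,0)\,2\operatorname{Re}(\zeta e^{im\theta})\,d\theta$$

satisfies $\ell(q)\ge\frac12\int q\psi(P)\ge\frac\delta2\|q\|_\infty$ on the nonnegative elements of $V$. Some such $\delta>0$ always exists, by compactness. The norm of $\ell$ is the mass $\mu=\ell(1)\geq\delta$.

Let $F_N\le N^2$ be the Fejér kernel on $\mathbb T^2$, and let $T_Nq:=F_N*q$. For $N>2\max(m,k)$ we have $\|T_N^{-1}-I\|\le C(m,k)/N$ on $V$. Hence, for some $N\le C(m,k)\mu/\delta$, the functional $q\mapsto\ell(T_N^{-1}q)-\frac\delta4\int q$ is positive on $V$. By the Hahn–Banach theorem it is represented by a positive measure $\nu$ of mass at most $\mu$. Then $F_N*\nu+\delta/4$ represents $\ell$. This function satisfies (4.3) and the required bounds.

Finally, let $Z^{(l)}$ be the function so obtained for $\zeta=i^l\rho$, $l=0,1,2,3$. For $|\zeta|\le\rho/2$ use the convex combination

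$$Z_\zeta:=\sum_{l=0}^3\Big(\frac14+\frac{\operatorname{Re}(\zeta i^{-l})}{2\rho}\Big)Z^{(l)}.$$

This proves the lemma with $\kappa=\kappa_1/8$. □

We shall deduce (1.1) from the hypothesis that, for some finite $W$,

$$\text{every cell of mass at most $1$ has gain less than }W.\tag{4.4}$$

For the rest of this section, constants depend only on $\phi$ and $W$. In particular, they do not depend on the order $m$.

**LEMMA 4.5.** *If* (4.4) *holds, then*

$$\phi'(\lambda u)\le\phi'(u)+C(1+\log\lambda)\qquad(\lambda,u\ge1),\tag{4.6}$$

$$\Psi(v,s)\le C(1+\psi(v))s^{-1/2}\qquad(v\in\mathbb R,\ s>0).\tag{4.7}$$

*Proof.* Put $T:=8W$. Suppose that $\psi(v-T)>1/4$ and $\psi(v+T)\le2\psi(v-3T)$. Considering $y\le4T$ and $y\ge4T$ separately, we find that $\psi(v+T-y)\le2\psi(v-T-y/2)$ for all $y\ge0$. By (4.1),

$$\Psi(v+T,s)\le2\Psi(v-T,s/2)\le4\Psi(v-T,s).$$

Choose $s$ with $\Psi(v-T,s)=1/4$. The cell of order one with $a=v+T\cos\theta$ and $A=s$ has $1/4\le M\le1$. Its gain is at least $T/8=W$, contrary to (4.4).

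Thus $\psi(v+4T)>2\psi(v)$ for all large $v$, which gives (4.6) by (2.1). Together with (2.2), it also gives $\sum_{l\ge0}\psi(v-l)\le C(1+\psi(v))$. The set of $\tau$ for which $s(1-\cos\tau)$ lies in a given unit interval has measure at most $Cs^{-1/2}$, and (4.7) follows. □

The next lemma uses a cell whose marginal has prescribed moments. These allow a fixed share of the mass to lie near $\theta=0$, where $A$ is small, but force another fixed share to lie where $A$ is very large. A bound on the gain prevents the corresponding values of $a$ from being far apart.

**LEMMA 4.8.** *If* (4.4) *holds, there is $C$ such that, for every even $m\ge8$ and every $U\ge Cm^5$,*

$$\phi'(u_-)-\phi'(CU)\le C\big(1+\phi'(u_+)-\phi'(u_-)\big),\tag{4.9}$$

*where $u_-:=(U/(Cm^2))^{m/2}$ and $u_+:=(Cm^2U)^{m/2}$.*

*Proof. Step 1: interpolation.* Put $\rho:=\pi/(m-1)$ and

$$\omega(z):=(z^{m-1}-1)(z-e^{i\rho})(z-e^{-i\rho}).$$

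List the zeros as $z_0=1$, $z_1=e^{i\rho}$, $z_2=e^{-i\rho}$, $z_3,\dots,z_m$. Up to absolute constant factors, $|\omega'|$ equals $1/m$ at the first three, and $j^2/m$ at $e^{2\pi ij/(m-1)}$ for $1\le|j|<m/2$. So $\Delta:=\sum_l|\omega'(z_l)|^{-1}$ is comparable to $m$. The weights $w_l:=(\Delta|\omega'(z_l)|)^{-1}$ have sum $1$, and $w_0,w_1\ge1/C$.

For $R(z)=R_0+\dots+R_mz^m$ define

$$X(R)^2:=\sum_{l\ge1}w_l|R(z_l)|^2,\qquad\|R\|^2:=w_0|R(1)|^2+X(R)^2.$$

We apply the Cauchy–Schwarz inequality to Lagrange's formula

$$R(z)=\sum_l\frac{R(z_l)\,\omega(z)}{\omega'(z_l)(z-z_l)}.$$

Since $|\omega(z)/(z-z_l)|\le8(m+1)$ on the circle by Bernstein's inequality, we obtain

$$\Delta\big(w_0|R(1)|-X(R)\big)\le|R_0|,\,|R_m|\le\Delta\|R\|,\qquad\max_{|z|=1}|R|\le Cm^2\|R\|.\tag{4.10}$$

Let $L(z):=\omega(z)/(\omega'(1)(z-1))$, so that $\|L\|^2=w_0$. Let $I$ be the arc $|\theta|\le\delta/m$, with $\delta\in(0,1]$ to be chosen. For $z=e^{i\theta}$ on this arc and $l\ge1$, we have $|z-1|\le C\delta|z-z_l|$. Lagrange's formula therefore also gives

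$$|R|\le|L|\big(|R(1)|+C\delta X(R)\big)\quad\text{on }I.\tag{4.11}$$

*Step 2: the cell.* Take $A(\theta):=(U\sin(\theta/2))^m$. A nonzero, nonnegative trigonometric polynomial of degree at most $m$ cannot vanish at all $m+1$ nodes. Lemma 2.3 therefore provides $a$ such that the marginal of the resulting cell satisfies

$$\int|R|^2M=\|R\|^2\qquad(\deg R\le m).$$

This cell has mass $1$ and, by (4.10), slack at least $\Delta^{-2}$. By (4.11),

$$\int_{I^c}|R|^2M\ge\|R\|^2-w_0\big(|R(1)|+C\delta X(R)\big)^2\ge X(R)^2-C\delta\big(X(R)^2+|R(1)|^2\big).\tag{4.12}$$

Put $v:=\max a$, and from now on let $R$ be a polynomial with $v-a=|R|^2$. Then $|\hat a(m)|=|R_0R_m|$, so by (4.10) the gain is at least $(w_0|R(1)|-X(R))_+^2$. Hypothesis (4.4) gives $|R(1)|\le C(1+X(R))$.

Apply (4.12) to this $R$, and also to the constant polynomial $1$, for which $X(1)^2\ge w_1$. Fixing $\delta$ small enough, independently of $m$ and $U$, we obtain

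$$\int_{I^c}M\ge\frac1C,\qquad B:=1+\|R\|^2\le C\Big(1+\int_{I^c}(v-a)M\Big).\tag{4.13}$$

By (4.10) and Bernstein's inequality, we also have $0\le v-a\le Cm^4B$ and $|a'|\le Cm^5B$.

*Step 3: bounds for $v$.* On $I^c$ we have $\sqrt A\ge\alpha:=(\delta U/(\pi m))^{m/2}$. Put $u_1:=\alpha/(C_1m^4)$, where $C_1$ is a large constant. The lower bound on $U$ ensures that $u_1\ge1$. By (4.7), at the points of $I^c$ where $a\le\phi'(u_1)$ we have $M\le C/(C_1m^4)$, with $C$ independent of $C_1$.

If $C_1$ is large, the first inequality in (4.13) shows that these points do not exhaust $I^c$. Hence $v>\phi'(u_1)$, and

$$\int_{I^c}(v-a)M\le v-\phi'(u_1)+CB/C_1.$$

Fix $C_1$ so large that the last term can be absorbed in the second inequality of (4.13). Then

$$B\le C\big(1+v-\phi'(u_1)\big).\tag{4.14}$$

Next, $a\ge v-1$ on an arc of length $1/(Cm^5B)$, and $A\le U^m$ everywhere. As the mass is $1$, (4.1) gives $\psi(v-2)\le Bu_2$, where $u_2:=Cm^5U^{m/2}$. By (2.1) and (4.6), $v\le\phi'(u_2)+C(1+\log B)$. Substituting in (4.14) and absorbing the logarithm, we get

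$$B\le C\big(1+\phi'(u_2)-\phi'(u_1)\big).$$

Finally, for $|\theta|\le1/U$ we have $A\le1$ and $v-a\le|R(1)|^2+Cm^5B/U\le CB$. Another use of (4.1) gives $\psi(v-CB-1)\le CU$. Consequently

$$\phi'(u_1)<v\le\phi'(CU)+CB.$$

The last two displays imply (4.9), since $u_-\le u_1\le u_2\le u_+$ when the constant in the statement is large enough. □

**THEOREM 4.15.** *If the entropy $\phi$ does not satisfy* (1.1), *there are cells of mass at most $1$ with arbitrarily large gain.*

*Proof.* Otherwise (4.4) holds. First take $m=8$ in Lemma 4.8. Both $u_-$ and $u_+$ are constant multiples of $U^4$, so (4.6) and (4.9) give

$$\sup_{U\ge1}\big(\phi'(U^4)-\phi'(U)\big)<\infty.\tag{4.16}$$

Now take $m$ large and even, and $U=m^6$. Then $u_-\ge m^m$, $u_+\le u_-^4$, and $CU\le m^{16}$. By (4.9) and (4.16), $\phi'(m^m)-\phi'(m)$ is bounded. For large $u$, the even integer $m\in(u-2,u]$ satisfies $m^m\ge e^u$. Thus (1.1) holds, a contradiction. □

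## 5. Divergence

From now on $d\ge2$. Let $\|\cdot\|_\Omega$ be the norm with unit ball $\Omega$. Choose $\xi\in\Omega$ of greatest Euclidean length, so that $\|\xi\|_\Omega=1$. Choose $\eta\perp\xi$ with $\|\eta\|_\Omega=1/4$, and an integer $k\ge\|\xi\|_2/\|\eta\|_2$. We use Lemma 4.2 with this $k$. The choice of $\eta$ is the only place where the dimension matters.

**LEMMA 5.1.** *Suppose $u$ is a strictly positive trigonometric polynomial on $S$ and $0<\epsilon<1$. There is $W>0$ with the following property. Let $P_\nu$ be finitely many cells of a common order, with gains at least $W$ and masses $\mu_\nu$, whose functions $Z_\zeta$ are bounded by $b_\nu$. Let $\gamma_\nu>0$ have sum $\epsilon$. Then there are uniformly bounded densities $z_r$ and integers $n_r\to\infty$ such that*

$$\limsup_r\|z_r-u\|_1\le2\epsilon\|u\|_\infty+\sum_\nu\gamma_\nu\mu_\nu,\tag{5.2}$$

$$\limsup_r\int\min(E_{n_r}z_r,u)\le2\epsilon\|u\|_\infty,\tag{5.3}$$

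*and, for every $\lambda\ge0$,*

$$\limsup_r\int(z_r-\lambda)_+\le\int((1+\epsilon)u-\lambda)_++\sum_\nu\gamma_\nu\mu_\nu(1-\lambda/b_\nu)_+.\tag{5.4}$$

*Proof. Step 1: the choice of $W$.* Put $\delta:=\epsilon/6$, and let $\Gamma\subset\mathbb T$ be a closed arc of measure $1-\epsilon$. There is a complex trigonometric polynomial $G$, with only strictly negative frequencies and no zeros on $\mathbb T$, such that $|G(s)-e^{is}|\le\delta$ on $\Gamma$. To find one, use Runge's theorem to approximate $e^{2is}$ on $\Gamma$ by a polynomial in $e^{-is}$, move its roots slightly off the circle, and multiply by $e^{-is}$.

There is also $\Lambda>0$ with the following property. If $\rho\ge\Lambda$ and $\sigma(\theta):=\psi(v+\rho\cos\theta)$ has mean $\mu\in[\min u,\max u]$, then

$$|\hat\sigma(1)-\mu|\le\delta\mu,\qquad\int\min(\sigma,\mu)\le\epsilon\mu.$$

Indeed, for $0<\theta_0<\pi$, monotonicity gives $\sigma(\theta_0/2)\le2\pi\mu/\theta_0$. This bounds $v+\rho\cos(\theta_0/2)$ from above, and so $\sigma\to0$ uniformly on $\theta_0\le|\theta|\le\pi$ as $\rho\to\infty$. We set

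$$W:=\Lambda\|u\|_\infty\|G\|_\infty/\kappa.$$

Choose $R\ge1$ so that $\|w\|_\Omega\le R-1$ for all frequencies $w$ of $u$. For large $T$, a lattice point $\chi$ nearest to $T\xi$ satisfies $\|\chi-T\xi\|_\Omega<T-R$, and in particular is nonzero. By the triangle inequality, if $N\ge1$, $\|w\|_\Omega\le R$, and $n\ge NT$, then

$$\|n\xi-N\chi+w\|_\Omega<n<\|n\xi+N\chi+w\|_\Omega.\tag{5.5}$$

For $t\in S$ we write $s:=\chi\cdot t$. This variable is uniformly distributed on $\mathbb T$.

*Step 2: functions on $S\times\mathbb T^2$.* Let the given cells have order $m$, slacks $h_\nu$, and coefficients $g_\nu:=\hat P_\nu(m,0)$, so that $h_\nu|g_\nu|\ge W$. Divide the complement of $\Gamma$ into arcs $\Gamma_\nu$ of measures $\gamma_\nu$. Let $F$ be an outer function with

$$|F|=1\text{ on }\Gamma,\qquad|F|=\Lambda|G|/|g_\nu|\text{ on }\Gamma_\nu$$

almost everywhere. This modulus is bounded above and away from zero. Hence both $F$ and $1/F$ are bounded and have only nonnegative frequencies [11, Chap. II]. Define

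$$g(t):=\Lambda G(s)\big/\overline{F(s)},\qquad f(t):=-u(t)e^{is}F(s).$$

The frequencies of $g$ have the form $-N\chi$ with $N\ge1$. Those of $f$ have the form $N\chi+w$ with $N\ge1$ and $\|w\|_\Omega\le R-1$.

If $s\in\Gamma$, put

$$P(t,\theta,\tau):=v(t)+2\operatorname{Re}(g(t)e^{im\theta}),$$

where $v(t)$ is the least number for which $\psi(P(t,\cdot))$ has mean $u(t)$. Here $2|g|\ge\Lambda$, and $g/|g|=FG/|G|$ is within $2\delta$ of $e^{is}F$. By the choice of $\Lambda$, the $(m,0)$ coefficient of $\psi(P(t,\cdot))$ equals $\beta(t)-f(t)$, with $|\beta|\le3\delta u$. Put

$$Z(t,\theta,\tau):=u(t)+2\operatorname{Re}(\beta(t)e^{im\theta}),$$

so that $|Z-u|\le\epsilon u$.

If $s\in\Gamma_\nu$, then $|g|=|g_\nu|$ and $|f|\le\kappa W/|g_\nu|\le\kappa h_\nu$. Choose a measurable real $\alpha(t)$ with $g=g_\nu e^{im\alpha}$. Using the functions of Lemma 4.2 for the cell $P_\nu$, put

$$P(t,\theta,\tau):=P_\nu(\theta+\alpha,\tau),\qquad Z(t,\theta,\tau):=Z_\zeta(\theta+\alpha,\tau),\qquad\zeta:=fe^{-im\alpha}.$$

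Thus $P$ and $Z$ are bounded measurable maps from $S$ to $C(\mathbb T^2)$, and $Z$ is bounded away from zero. For almost every $t$, the $(m,0)$ coefficient of $P(t,\cdot)$ is $g(t)$, and $D:=Z-\psi(P)$ satisfies (4.3) with $f(t)$ in place of $\zeta$.

The integrals over $S\times\mathbb T^2$ of

$$|Z-u|,\qquad\min(\psi(P),u),\qquad(Z-\lambda)_+$$

are bounded by the right sides of (5.2), (5.3), and (5.4), respectively. To check this on $\Gamma_\nu$, note that $Z(t,\cdot)$ has mean $\mu_\nu$ and that $(Z-\lambda)_+\le Z(1-\lambda/b_\nu)_+$.

*Step 3: polynomial approximation.* Let $P^r$ and $D^r$ be the Fejér means of $P$ and $D$ in all $d+2$ variables. They introduce no new frequencies and are uniformly bounded. They converge in $L_1(S;C(\mathbb T^2))$, since translation is continuous in that space. Consequently, the closed set

$$Y_r:=\Big\{t\ \Big|\ \min_{\theta,\tau}\big(\psi(P^r)+D^r\big)\le0\Big\}$$

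has measure tending to zero.

Fix $c>0$ with $\psi(c-\|P\|_\infty)>\|D\|_\infty$. Choose uniformly bounded, nonnegative trigonometric polynomials $c_r(t)$ with $c_r\ge c$ on $Y_r$ and $\int c_r\to0$, and replace $P^r$ by $P^r+c_r$. Now $Z^r:=\psi(P^r)+D^r$ is everywhere positive, while $P^r\to P$ and $Z^r\to Z$ boundedly in measure.

*Step 4: substitution.* By Dirichlet's simultaneous approximation theorem, for infinitely many $n$ there is $\xi_n\in\mathbb Z^d$ with $\|m\xi_n-n\xi\|_\Omega\le1$. Let $\eta_n$ be a lattice point nearest to $n\eta$. For fixed $r$ and large such $n$, substitute

$$\theta=\xi_n\cdot t,\qquad\tau=\eta_n\cdot t.$$

A frequency $(w,l,j)\in\mathbb Z^d\times\mathbb Z^2$ becomes

$$w+l\xi_n+j\eta_n=n\,\omega_{lj}+O(1),\qquad\omega_{lj}:=(l/m)\xi+j\eta.$$

Consider first the frequencies with $(l,j)\ne(\pm m,0)$. Those of $P^r$ have either $|l|<m$ and $j=0$, or $|l|\le m/2$ and $|j|\le1$. In both cases $\|\omega_{lj}\|_\Omega<1$. By (4.3), those of $D^r$ have $|l|>m$, or $|j|>k$, or $|l|=m$ and $j\ne0$. In each case $\|\omega_{lj}\|_2>\|\xi\|_2$, so $\omega_{lj}\notin\Omega$.

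For $(l,j)=(m,0)$, the form of the frequencies of $g$ and $f$, together with (5.5), shows that those of $P^r$ land inside $n\Omega$ and those of $D^r$ land outside. The case $(-m,0)$ follows by conjugation.

So for large $n$ the substitution turns $P^r$ into an element $p$ of $\mathcal T_n$, and $D^r$ into a function orthogonal to $\mathcal T_n$. It turns $Z^r$ into a density $z_r$, and Lemma 2.4 gives $E_nz_r=\psi(p)$.

Finally, any fixed nonzero frequency $(w,l,j)$ has nonzero image for large $n$. Hence, for each continuous function on $\mathbb T^{d+2}$, the integral after substitution tends to the original integral. The convergence is uniform over compact families of functions. Choose $n=n_r\ge r$ so large that the error is below $1/r$ for $|Z^r-u|$, for $\min(\psi(P^r),u)$, and for all $(Z^r-\lambda)_+$ with $\lambda\ge0$. Steps 2 and 3 then give (5.2)–(5.4). □

Our main theorem follows.

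**THEOREM 5.6.** *Suppose $d\ge2$ and $\phi$ is an entropy. Then $\|E_nx-x\|_1\to0$ for every density $x$ if and only if*

$$\sup_{u\ge1}\big(\phi'(e^u)-\phi'(u)\big)<\infty.$$

*If this condition fails, then $\limsup_n\|E_nx-x\|_1=2\|x\|_1$ for all densities $x$ in a dense $G_\delta$ subset of the positive cone of $L_1(S)$.*

*Proof.* Sufficiency is Theorem 3.5. Suppose the condition fails, and let $O_N$ be the set of densities $x$ such that

$$\int\min(E_nx,x)<1/N\quad\text{for some }n\ge N.$$

By Lemma 2.4, $O_N$ is open in the cone.

Let $u$ be a strictly positive trigonometric polynomial and $0<\epsilon<1$. By Theorem 4.15, we can apply Lemma 5.1 with a single cell of mass at most $1$. For large $r$, both $\|z_r-u\|_1$ and $\int\min(E_{n_r}z_r,z_r)$ are then at most $(4\|u\|_\infty+2)\epsilon$. Since $\epsilon$ is arbitrary and such polynomials $u$ are dense in the cone, $O_N$ is dense.

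By Baire's theorem $\bigcap_NO_N$ is dense, and by (2.5) its members satisfy (1.2). □

*Note.* The criterion depends neither on the body $\Omega$ nor on the dimension $d\ge2$. When it fails, a subsequence of the estimates of each $x\in\bigcap_NO_N$ tends to zero in measure on $\{x>0\}$. So the criterion is unchanged if norm convergence is replaced by convergence in measure.

*Example.* Condition (1.1) fails for $u\log u$, for the entropies $u^p/p$ of $L_p$ spectral estimation $(1<p<\infty)$, and for $e^u$, all of which are discussed in [8]. It even fails when $\phi'$ eventually dominates some fixed iterate of the logarithm.

## 6. The Boltzmann–Shannon entropy

Now let $\phi(u)=u\log u$, so that $\psi(v)=e^{v-1}$, and keep $d\ge2$. The map $E_n$ is positively homogeneous. Adding a constant to a cell multiplies its mass, slack, and gain by a common factor, and the family $Z_\zeta$ may be rescaled by that factor too. In this case there are explicit cells, for which we can bound $Z_\zeta$.

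**LEMMA 6.1.** *There is $C_0$, depending only on $k$, such that for every $L\ge1$ some cell of order $4$ and mass $1$ has gain at least $L/C_0$ and functions $Z_\zeta\le e^{C_0L}$.*

*Proof.* Put $U:=e^{4L}/L$ and

$$P:=-L(1+\cos4\theta)-U^2(1-\cos\theta)^2(1-\cos\tau).$$

Up to absolute constant factors, the marginal on $[-\pi,\pi]$ is

$$e^{-L(1+\cos4\theta)}\big/(1+U\theta^2).$$

Let $\mu:=(U\sqrt L)^{-1}=e^{-2L}U^{-1/2}$. Each of the five arcs of radius $\pi/16$ centered at $0$, $\pm\pi/4$, and $\pm3\pi/4$ carries mass at least $\mu/C$. The total mass is at most $C\mu$. Indeed, the region $|\theta|\ge\pi/8$ contributes at most $C/(U\sqrt L)$, the region $|\theta|\le L^{-1/2}$ at most $Ce^{-2L}U^{-1/2}$, and what remains at most $Ce^{-L}\sqrt L/U$.

The four roots of a monic quartic all lie at distance at least $1/10$ from one of the five arcs. The slack is therefore at least $\mu/C$. After normalizing the mass to $1$, the gain is at least $L/C$.

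The normalized density is at least $e^{-CL}$ on the strip $|\tau|\le1/U$. Let $q\ge0$ have degrees at most $4$ in $\theta$ and $k$ in $\tau$. Integrating in $\theta$, and rescaling the variable $\tan(\tau/2)$ as in Lemma 4.2, we get

$$\int_{\{|\tau|\le1/U\}}q\ge C^{-1}U^{-2k-1}\|q\|_\infty.$$

So the last part of Lemma 4.2 applies with $\delta=e^{-CL}$. □

Let $\mathcal R(y)$ be the set of *rearrangements* of a density $y$, that is, the functions with the same distribution as $y$. It is closed in $L_1(S)$. For $0\le z\in L_1(S)$ and $0\le s\le1$ put

$$\Theta(z,s):=\sup_{|Y|=s}\int_Yz=\inf_{\lambda\ge0}\Big(\lambda s+\int(z-\lambda)_+\Big).$$

We need the classical description of the weak closure of $\mathcal R(y)$ (see [14] and [3]). It consists of those $z\ge0$ with $\int z=\int y$ and $\Theta(z,s)\le\Theta(y,s)$ for all $s$.

**THEOREM 6.2.** *Suppose $d\ge2$, $\phi(u)=u\log u$, and $y$ is a density vanishing on a set of positive measure. Then $\|E_nx-x\|_1\to0$ for every $x\in\mathcal R(y)$ if and only if $\int y\log y<\infty$. If the integral is infinite, then* (1.2) *holds on a dense $G_\delta$ subset of $\mathcal R(y)$.*

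*Proof.* Finite entropy is sufficient by [7] or [8]. Suppose the entropy is infinite, and normalize so that $\int y=1$. It is enough to show that each set $O_N$ from the proof of Theorem 5.6 meets $\mathcal R(y)$ in a dense subset.

Fix $x\in\mathcal R(y)$ and $0<\beta<1$. Let $u:=(1-\beta)x'+\beta$, where $x'$ is a Fejér mean of $x$ chosen so that $\|u-x\|_1\le3\beta$. Put $s_1:=|\{y>0\}|<1$ and $\beta_1:=\beta(1-s_1)$. For $s\le s_1$, concavity gives $\Theta(y,s)\ge s/s_1$. Since $\Theta(\cdot,s)$ is convex and translation invariant,

$$\Theta(u,s)\le(1-\beta)\Theta(y,s)+\beta s\le(1-\beta_1)\Theta(y,s)\qquad(s\le s_1).\tag{6.3}$$

Take a small $\epsilon>0$, and let $W$ be given by Lemma 5.1. Let $y_\nu$ be the integral of $y$ over $\{2^\nu<y\le2^{\nu+1}\}$, so that $\sum_{\nu\ge1}\nu y_\nu=\infty$. For large $\nu$, apply Lemma 6.1 with $L=\nu/(2C_0)$, and rescale the cell to have mass $\mu_\nu:=2C_0^2W/\nu\le1$. Its gain is at least $W$, and its functions $Z_\zeta$ are bounded by $e^{\nu/2}\le b_\nu:=\epsilon2^\nu$.

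Since $\sum y_\nu/\mu_\nu=\infty$, we can choose finitely many such $\nu$ and weights $0<\gamma_\nu\le\epsilon y_\nu/\mu_\nu$ with sum $\epsilon$. For all $\lambda\ge0$ we then have

$$\sum_\nu\gamma_\nu\mu_\nu(1-\lambda/b_\nu)_+\le\int(\epsilon y-\lambda)_+.$$

Let $z_r$ be the densities of Lemma 5.1. Use (5.4) with $\lambda=\lambda_1+\lambda_2$, and optimize over $\lambda_1,\lambda_2\ge0$. Together with (6.3), this gives

$$\limsup_r\Theta(z_r,s)\le(1+\epsilon)\Theta(u,s)+\epsilon\Theta(y,s)\le(1-\beta_1+2\epsilon)\Theta(y,s)\qquad(s\le s_1).$$

The functions $\Theta(z_r,\cdot)$ are uniformly Lipschitz and vanish at $0$. Also $\Theta(y,s)/s\to\infty$ as $s\downarrow0$, because $y$ is unbounded. Hence, for large $r$,

$$\Theta(z_r,s)\le(1-\beta_1+3\epsilon)\Theta(y,s)\quad\text{for all }s\in[0,s_1].$$

Put $z:=z_r/\int z_r$ and $n:=n_r$. By (5.2) and (5.3), if $\epsilon$ is small enough and $r$ is then large enough, we have

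$$n\ge1/\beta,\qquad\|z-u\|_1\le\beta,\qquad\int\min(E_nz,u)\le\beta,$$

and $\Theta(z,s)\le\Theta(y,s)$ for $s\le s_1$. The last inequality also holds for $s\ge s_1$, where its right side is $1$. So $z$ lies in the weak closure of $\mathcal R(y)$.

By Lemma 2.4 there is $x_\beta\in\mathcal R(y)$ with $\|E_nx_\beta-E_nz\|_1\le\beta$, whose Fourier coefficients in $n\Omega$ are within $\beta$ of those of $z$. These coefficients are within $5\beta$ of those of $x$, and

$$\int\min(E_nx_\beta,x)\le5\beta.$$

It remains to show that $x_\beta\to x$ in norm as $\beta\to0$, and here strong rotundity can be used after all. By the de la Vallée Poussin theorem, some entropy $\phi_1$ has $I_{\phi_1}(y)<\infty$. The functional $I_{\phi_1}$ is constant on $\mathcal R(y)$, and is strongly rotund by [8, Theorem 3.8]. Its level sets are weakly compact, so convergence of the Fourier coefficients implies that $x_\beta\to x$ weakly. The Kadec property then gives norm convergence. Thus $x_\beta\in O_N$ for small $\beta$, and $x$ lies in the closure of $O_N\cap\mathcal R(y)$. □

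**COROLLARY 6.4.** *Suppose $d\ge2$, and $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing with $\liminf_{u\to\infty}\Phi(u)/(u\log u)=0$. Then there is a density $x$ with $\int\Phi(x)<\infty$ whose Boltzmann–Shannon estimates satisfy* (1.2).

*Proof.* For $j\ge1$ choose $u_j\ge4^j$ with $\Phi(u_j)\le2^{-j}u_j\log u_j$. Let $y$ take the values $u_j$ on disjoint sets of measures $1/(u_j\log u_j)$, and vanish elsewhere. Then $y$ and $\Phi(y)$ are integrable, $y\log y$ is not, and $|\{y=0\}|>0$. Apply Theorem 6.2. □

*Note.* The divergence construction uses two independent directions, and we make no claim that (1.1) is necessary when $d=1$. It also produces densities that are very small on part of the torus, which is why Theorem 6.2 assumes that $y$ has a zero set of positive measure. We do not know whether that assumption can be removed. The Burg entropy $-\log u$, being neither superlinear nor finite at $0$, is outside the class considered here.
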